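# A SHORT PROOF OF THE RATE BOUNDS FOR REGRESSION-EQUIVARIANT ESTIMATORS UNDER CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lai and Lee (2008) state four lower bounds for the error of regression-equivariant estimators when the error density is symmetric and regularly varying at the origin. We show that three of them are false as printed, because the hypotheses leave the smoothness of the density uncontrolled on part of the line. After adding a smoothness condition on that part, we derive all four from one two-point inequality and one elementary estimate of the Hellinger distance. Local asymptotic normality, the asymptotic minimax theorem and the theory of singular densities are not needed. The bounds are obtained in probability, and the covariates need only a finite second moment.

*Key words and phrases:* Equivariance, Hellinger distance, lower bound, nonregular density, ratewise efficient, regression.

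## 1. Introduction

Let $(Y_1,Z_1),\ldots,(Y_n,Z_n)$ be independent and identically distributed observations from the linear model

$$Y_i=Z_i^{\mathrm T}\beta_0+U_i,\qquad i=1,\ldots,n, \tag{1.1}$$

in which $\beta_0\in\mathbb R^d$ is unknown, $Z_i$ has distribution $F_Z$, and $U_i$ is independent of $Z_i$ with density $f_U$. A zero, pole or cusp of $f_U$ may allow $\beta_0$ to be estimated at a rate faster than $n^{1/2}$. Theorem 1 of Lai and Lee (2008) limits this rate, for regression-equivariant estimators, under four types of behaviour of $f_U$ at the origin. It is the benchmark by which they call an estimator ratewise efficient.

Their proof treats the four types separately, and draws on five theorems of Ibragimov and Has'minskii (1981) and one of Polfeldt (1970). The first case uses the theory of regular experiments. The second uses local asymptotic normality and the asymptotic minimax theorem. The third imports a Hellinger bound for singular densities. The fourth combines an inequality of the type of Chapman and Robbins (1951) with Polfeldt's evaluation of a chi-squared divergence. We know of no other proof.

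This paper gives one argument for all four cases, using none of those results. It rests on the observation that the four rates are a single function of the exponent with which $f_U^{1/2}$ varies at the origin. The statement needs a correction first: its last three parts are false as printed, and each requires a supplementary condition. The first part is proved with no added condition.

Section 2 states the theorem and discusses related work. Section 3 presents the two lemmas on which it rests. Section 4 gives counterexamples to the printed statement, and Section 5 concludes. All proofs are in the Appendix.

## 2. Ratewise Efficiency

Suppose that $f_U$ is symmetric and that, for some $\zeta,\Delta>0$,

$$f_U(u)=|u|^{\zeta-1}\mathcal L(|u|),\qquad |u|\le\Delta, \tag{2.1}$$

where $\mathcal L\ge0$ is slowly varying at $0$. Call $\hat\beta$ regression-equivariant if, for every $\gamma\in\mathbb R^d$, replacing each $Y_i$ by $Y_i+Z_i^{\mathrm T}\gamma$ turns $\hat\beta$ into $\hat\beta+\gamma$. Write $g=f_U^{1/2}$ and

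$$D_t(x,y)=\int_x^y\{g(u+t)-g(u)\}^2\,du,\qquad I(x,y)=\int_x^y\frac{f_U'(u)^2}{f_U(u)}\,du,$$

with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The four cases of Lai and Lee (2008) are as follows.

**(A1)** $\zeta>2$, $f_U$ is continuously differentiable, and $I(-\infty,\infty)<\infty$.

**(A2)** $\zeta=2$, $\mathcal L(0)>0$, $\mathcal L$ has two continuous derivatives on $[0,\Delta)$, $f_U$ is differentiable away from $0$, and $I(\epsilon,\infty)<\infty$ for some $\epsilon>0$.

**(A3)** $\zeta\in(0,1)\cup(1,2)$, $\mathcal L(0)>0$, $\mathcal L$ is continuous on $[0,\Delta)$, and for some $\zeta^*>\zeta$,

$$\int_0^{\Delta/2}\big|\mathcal L(u+t)^{1/\zeta^*}-\mathcal L(u)^{1/\zeta^*}\big|^{\zeta^*}u^{\zeta-1}\,du=O(t^{\zeta^*}),\qquad t\downarrow0.$$

**(A4)** $\zeta=1$, $\mathcal L(0)>0$, and for some $q>0$ the ratio $\{\mathcal L(0)-\mathcal L(u)\}/u^{q}$ has a finite nonzero limit $\gamma_0$ as $u\downarrow0$. Moreover, $\int f_U(u-t)^2/f_U(u)\,du$ is finite for small $|t|$, and for some $\eta^*>0$,

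$$0<\lim_{t\to0}t^{-2}\int_{|u|>\eta^*}\frac{\{f_U(u-t)-f_U(u)\}^2}{f_U(u)}\,du<\infty.$$

Each of the last three leaves a gap. Condition (A2) does not restrict the Fisher information between $\Delta$ and $\epsilon$, (A3) says nothing beyond $\Delta$, and (A4) imposes no smoothness on $(0,\eta^*)$. We close the gaps with the following conditions.

**(B2)** In (A2), $\epsilon$ can be taken smaller than $\Delta$.

**(B3)** $D_t(\Delta/2,\infty)=O(t^\zeta)$ as $t\downarrow0$.

**(B4)** For some $\eta>\eta^*$, $f_U$ is locally absolutely continuous on $(0,\eta)$, and $I(t,\eta)=O\big(\int_t^1u^{2q-2}\,du\big)$ as $t\downarrow0$.

Condition (B3) holds, for example, if $f_U$ is locally absolutely continuous with finite Fisher information on $(\Delta/2,\infty)$. Condition (B4) holds if $f_U$ is positive and continuously differentiable on $(0,\eta]$ with $f_U'(u)=O(u^{q-1})$. Smoothness between singular points is a standing assumption in the location literature; see Ibragimov and Has'minskii (1976).

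Put $a=(\zeta-1)/2$ if $\zeta\ne1$, and $a=q$ if $\zeta=1$, so that $a>-1/2$. Define

$$\varphi_a(n)=\begin{cases}n^{1/2},&a>1/2,\\ (n\log n)^{1/2},&a=1/2,\\ n^{1/(2a+1)},&a<1/2.\end{cases}$$

**Theorem 1.** *Let $\mathbb E\|Z_1\|^2<\infty$, and let $f_U$ be symmetric of the form* (2.1). *Assume* (A1), *or one of the pairs* (A2) *and* (B2), (A3) *and* (B3), (A4) *and* (B4). *Then, for every $M>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \mathbb P\big\{\varphi_a(n)\|\hat\beta-\beta_0\|\ge M\big\}>0, \tag{2.2}$$

*where the infimum is over regression-equivariant estimators. In particular,*

(i) *under* (A1), $\liminf_n\inf_{\hat\beta}n^{1/2}\,\mathbb E\|\hat\beta-\beta_0\|>0$;

(ii) *under* (A2) *and* (B2), $\liminf_n\inf_{\hat\beta}(n\log n)^{1/2}\,\mathbb E\|\hat\beta-\beta_0\|>0$;

(iii) *under* (A3) *and* (B3), $\liminf_n\inf_{\hat\beta}n^{1/\zeta}\,\mathbb E\|\hat\beta-\beta_0\|>0$;

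(iv) *under* (A4) *and* (B4), $\liminf_n\inf_{\hat\beta}\varphi_q(n)^2\,\mathbb E\|\hat\beta-\beta_0\|^2>0$.

Parts (i)–(iv) are the conclusions stated by Lai and Lee (2008), and (2.2) strengthens each of them. Their condition (A0), which asks for $\mathbb E\|Z_1\|^2|\log\|Z_1\||<\infty$ and a nondegenerate design, is replaced by a second moment.

The use of the Hellinger distance to limit convergence rates is classical; see Le Cam (1973), Ibragimov and Has'minskii (1981, Sec. I.6) and Beckert and McFadden (2005). Lai and Lee themselves use it in parts (i) and (iii). Lin, Martin and Yang (2018) apply it to nonregular regression when the squared distance is asymptotic to a pure power, which excludes the logarithmic cases above. Compton and Schramm (2026, Theorem 1.8) obtain a regression bound that also tracks the dimension, for Gaussian covariates and symmetric unimodal errors. Compton and Valiant (2025) and Wang and Gao (2026) study when bounds of this kind are attained in location models.

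## 3. Two Hellinger Bounds

Let $H(t)=D_t(-\infty,\infty)$ be the squared Hellinger distance between $f_U$ and its shift by $t$. It is even in $t$ and at most $2$. The first lemma is Le Cam's two-point inequality, written for equivariant estimators.

**Lemma 1.** *For any $f_U$ and $F_Z$, any regression-equivariant $\hat\beta$ and any $\gamma\in\mathbb R^d$,*

$$\mathbb P\big(\|\hat\beta-\beta_0\|\ge\tfrac12\|\gamma\|\big)\ \ge\ \tfrac14\big\{1-\tfrac12\mathbb E\,H(Z_1^{\mathrm T}\gamma)\big\}^{2n}.$$

In all four cases we compare $H$ with the function

$$\psi(t)=\int_0^1u^{2a}\min(1,t^2/u^2)\,du.$$

For $0<t\le1$ it equals $t^{2a+1}/(2a+1)+t^2\int_t^1u^{2a-2}\,du$. Its exact order as $t\downarrow0$ is therefore $t^2$, $t^2\log(1/t)$ or $t^{2a+1}$, according as $a>1/2$, $a=1/2$ or $a<1/2$. These orders and the form of the integrand give, respectively,

$$\psi\big(1/\varphi_a(n)\big)=O(1/n),\qquad \psi(zt)\le(1+z^2)\psi(t)\quad(z,t\in\mathbb R). \tag{3.1}$$

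The first relation produces the four rates. The second handles the covariates without conditioning or truncation.

**Lemma 2.** *If $f_U$ satisfies the conditions of Theorem* 1, *there is a constant $C$ such that $H(t)\le C\psi(t)$ for all $t\in\mathbb R$.*

The proof cuts out an interval of length $3t$ around the origin and uses smoothness on the remainder. This is a familiar way of estimating Hellinger integrals; compare Ibragimov and Has'minskii (1981, Chap. VI) and Wang and Gao (2026, Sec. 2.1).

## 4. Role of the Supplementary Conditions

None of (B2)–(B4) can be omitted, even in the location model, where (A0) holds trivially.

**Proposition 1.** *Let $d=1$ and $Z_1\equiv1$.*

(i) *For each $\zeta\in(0,1)\cup(1,2)$ there is a symmetric density satisfying* (2.1) *and* (A3) *under which an equivariant estimator has mean squared error $O(n^{-4/\zeta})$.*

(ii) *There is a symmetric density satisfying* (2.1) *and* (A2) *under which, for every $\rho<1$, an equivariant estimator has mean squared error $O(n^{-2\rho})$. For each $q>0$ the same is true with* (A4) *in place of* (A2), *even if* (A4) *is required for every $\eta^*>0$.*

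Under (A2) and (A4) we have $a>0$, so $\varphi_a(n)=o(n^\rho)$ for $\rho$ close to $1$. Proposition 1 thus contradicts parts (ii)–(iv) of the printed theorem.

Our method loses nothing that the original argument could deliver. For parts (ii)–(iv), that argument passes through three claims:

- local asymptotic normality at the rate $(n\log n)^{1/2}$;
- the bound $H(t)=O(|t|^\zeta)$;
- a bound $O(\psi(\|\gamma\|))$ on the chi-squared divergence between the laws of $(Y_1,Z_1)$ at $\beta_0+\gamma$ and $\beta_0$.

Whenever the relevant claim is true, the right side in Lemma 1 stays away from zero as $\gamma$ shrinks along a fixed direction at the rate $1/\varphi_a(n)$. For the first claim this follows from Fatou's lemma, applied to the square root of the likelihood ratio. For the second it follows from (3.1). For the third it holds because the chi-squared divergence dominates the squared Hellinger distance.

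## 5. Conclusion and Discussion

Once (B2)–(B4) are added, the four bounds of Lai and Lee (2008) are instances of one bound indexed by $a$. The tools are classical. The simplification lies in seeking only an upper bound on $H$, and in expressing that bound through a function with the scaling property (3.1).

Working with $H$ also avoids a difficulty in the original proof of (iv). For standard normal errors the chi-squared divergence used there equals $\mathbb E\exp\{(Z_1^{\mathrm T}\gamma)^2\}-1$. With a Laplace covariate this is infinite for every $\gamma\neq0$, although (A0) and (A4) hold. Theorem 1 covers that case.

We have dealt only with lower bounds. The convergence rates of $L_p$ estimators, which Lai and Lee (2008) take from Lai and Lee (2005), are neither used nor reproved here.

## Appendix

Constants denoted by $C$ may depend on $f_U$, but not on $n$, $t$ or $\hat\beta$.

### A.1. Proof of Theorem 1

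Choose $\gamma$ with $\|\gamma\|=2M/\varphi_a(n)$. By Lemma 2 and (3.1), there is a constant $K$ such that, for all large $n$,

$$\mathbb E\,H(Z_1^{\mathrm T}\gamma)\le C\big(1+4M^2\,\mathbb E\|Z_1\|^2\big)\,\psi\big(1/\varphi_a(n)\big)\le K/n.$$

By Lemma 1, the infimum in (2.2) is then at least $\frac14\{1-K/(2n)\}^{2n}$, which tends to $e^{-K}/4$. Markov's inequality gives (i)–(iv). ∎

### A.2. Proof of Lemma 1

Let $P_0$ and $P_1$ be the laws of the sample at $\beta_0$ and $\beta_0+\gamma$, with densities $p_0$ and $p_1$ relative to $(\text{Lebesgue}\times F_Z)^n$. Let $A=\{\|\hat\beta-\beta_0\|\ge\|\gamma\|/2\}$. On $A^c$ we have $\|\hat\beta-\beta_0-\gamma\|\ge\|\gamma\|/2$, so equivariance gives $P_1(A^c)\le P_0(A)$. Independence, followed by the Cauchy–Schwarz inequality on $A$ and on $A^c$, yields

$$\big\{1-\tfrac12\mathbb E\,H(Z_1^{\mathrm T}\gamma)\big\}^n=\int(p_0p_1)^{1/2}\le P_0(A)^{1/2}+P_1(A^c)^{1/2}\le2P_0(A)^{1/2}.$$

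Squaring proves the lemma. ∎

### A.3. Proof of Lemma 2

Both $H$ and $\psi$ are even, $H\le2$, and $\psi$ is positive and nondecreasing on $(0,\infty)$. It therefore suffices to show that $H(t)=O(\psi(t))$ as $t\downarrow0$.

If $f_U$ is locally absolutely continuous on $(x,y+t)$, then

$$D_t(x,y)\le\tfrac14t^2I(x,y+t). \tag{A.1}$$

Indeed, apply the Cauchy–Schwarz inequality to the integral of the derivative of $(f_U+\kappa)^{1/2}$ over $[u,u+t]$, and let $\kappa\downarrow0$. This gives $\{g(u+t)-g(u)\}^2\le\frac14tI(u,u+t)$, and integration in $u$ gives (A.1). Under (A1), take $x=-\infty$ and $y=\infty$ to obtain $H(t)=O(t^2)$, as required.

In the other cases $g(u)=g_0+O(|u|^a)$ near $0$, where $g_0=\mathcal L(0)^{1/2}$ under (A4) and $g_0=0$ otherwise. Hence

$$D_t(-2t,t)\le4\int_{-2t}^{2t}\{g(u)-g_0\}^2\,du=O(t^{2a+1})=O(\psi(t)).$$

By symmetry, $D_t(-\infty,-2t)=D_t(t,\infty)$. It remains to show that $D_t(t,\infty)=O(\psi(t))$.

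*Under* (A2) *and* (B2). Near $0$ we have $f_U'(u)^2/f_U(u)=O(1/u)$. The same ratio is bounded on compact subsets of $(0,\Delta)$, by the standard argument for nonnegative $C^2$ functions (Glaeser (1963)): for $B$ large, put $s=-f_U'(u)/(2B)$ in

$$0\le f_U(u+s)\le f_U(u)+sf_U'(u)+Bs^2$$

to get $f_U'(u)^2\le4Bf_U(u)$. Since $\epsilon<\Delta$, it follows that $I(t,\infty)=O(\log(1/t))$. On $(0,\infty)$, $f_U$ is everywhere differentiable and $2|f_U'|\le f_U+f_U'^2/f_U$ is locally integrable, so $f_U$ is locally absolutely continuous (Rudin (1987, Theorem 7.21)). Now (A.1) gives $D_t(t,\infty)=O(t^2\log(1/t))$.

*Under* (A3) *and* (B3). The function $\mathcal L$ is bounded on $[0,3\Delta/4]$. The map $x\mapsto x^{\zeta^*/2}$ is Hölder continuous of order $\zeta/2$ on bounded subsets of $[0,\infty)$, because $\zeta<\min(\zeta^*,2)$. Apply these facts, and the mean value theorem, to the two factors of $g(u)=u^a\mathcal L(u)^{1/2}$. For $t\le\Delta/4$ and $t\le u\le\Delta/2$ we obtain

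$$\{g(u+t)-g(u)\}^2\le Ct^2u^{\zeta-3}+C\big|\mathcal L(u+t)^{1/\zeta^*}-\mathcal L(u)^{1/\zeta^*}\big|^{\zeta}u^{\zeta-1}.$$

Over $(t,\Delta/2)$ the first term integrates to $O(t^\zeta)$, since $\zeta<2$. So does the second, by (A3) and Hölder's inequality for the finite measure $u^{\zeta-1}du$ on $(0,\Delta/2)$. Together with (B3), this gives $D_t(t,\infty)=O(t^\zeta)=O(t^{2a+1})$.

*Under* (A4) *and* (B4). For small $t$, (A.1) gives $D_t(t,\eta^*)\le\frac14t^2I(t,\eta)=O(\psi(t))$. Since $(x^{1/2}-y^{1/2})^2\le(x-y)^2/y$, the last condition in (A4) gives $D_t(\eta^*,\infty)=O(t^2)=O(\psi(t))$. ∎

### A.4. Proof of Proposition 1

The estimators below are equivariant, so we may take $\beta_0=0$.

For (i), let $f_U(u)\propto|u|^{\zeta-1}(1-|u|)^{\zeta/2-1}$ on $(-1,1)$, and take $\Delta=1/2$. Then $\mathcal L$ is smooth and positive on $[0,\Delta]$, so (A3) holds. For some $c>0$ we have $\mathbb P(U_1>1-x)\ge cx^{\zeta/2}$ for $0<x\le2$. Hence $\hat\beta=\max_iY_i-1$ satisfies $\mathbb P(|\hat\beta|>x)\le\exp(-cnx^{\zeta/2})$, and $\mathbb E\hat\beta^2=O(n^{-4/\zeta})$.

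For (ii), we place narrow spikes in the gap left by the hypotheses. Let $w:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $(-2,2)$. With $c$ a normalizing constant, set

$$f_U(u)=c\Big\{f_0(|u|)+\sum_{j\ge2}j^{-k}w\big(8^j(|u|-x_j)\big)\Big\},\qquad x_j=x_\infty+1/j.$$

The spikes have disjoint supports, and their sum is $O\big(\big||u|-x_\infty\big|^k\big)$.

For (A2), take $f_0(u)=ue^{-u}$, $x_\infty=2$ and $k=2$. Then $f_U$ is differentiable away from $0$, including at $\pm2$, and (A2) holds with $\Delta=1$ and $\epsilon=3$.

For (A4), take $f_0(u)=\exp(-u^q)$, $x_\infty=0$ and $k=q+1$. Then $\mathcal L(0)=\gamma_0=c$. The density is positive and continuous, is smooth away from $0$, and equals $c\exp(-|u|^q)$ for $|u|\ge1$. The first integral in (A4) is therefore finite. By dominated convergence, the limit in (A4) equals $2I(\eta^*,\infty)\in(0,\infty)$ for every $\eta^*>0$.

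One estimator serves for both densities. Fix $\rho\in(1/2,1)$ and choose $j$ so that $h=8^{-j}\in(n^{-\rho}/8,n^{-\rho}]$. Then $j$ is of order $\log n$. Let $\bar Y$ be the mean of the first $\lfloor n/2\rfloor$ observations. Let $N(\theta)$ count those of the remaining $m$ observations that fall in the window $[\theta+x_j,\theta+x_j+h]$. Define $\hat\beta$ as the smallest maximizer of $N(\theta)$ over the grid

$$\{\theta\in\bar Y+h\mathbb Z:\ |\theta-\bar Y|\le2n^{-1/4}\},$$

which has $O(n)$ points.

Condition on $\bar Y$, and suppose that $|\bar Y|\le n^{-1/4}$. All windows then lie within $4n^{-1/4}$ of $x_j$. For large $n$ this neighbourhood meets only the $j$th spike, and $f_0$ varies on it by $O(jn^{-1/4})=o(j^{-k})$. Some grid point $\theta_0$ lies in $[-h,0]$, so its window lies under the flat top of the spike. Windows with $|\theta|>3h$ miss the spike. Thus, uniformly over such $\theta$,

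$$\mathbb E\{N(\theta_0)-N(\theta)\mid\bar Y\}=cmhj^{-k}\{1+o(1)\}.$$

Each count is conditionally binomial with mean $O(nh)$. Bernstein's inequality and a union bound give, for some $c'>0$,

$$\mathbb P(|\hat\beta|>3h\mid\bar Y)\le Cn\exp(-c'nhj^{-2k}).$$

Since $U_1$ is symmetric with all moments finite, $\mathbb P(|\bar Y|>n^{-1/4})=O(n^{-r})$ for every $r$. The same is therefore true of $\mathbb P(|\hat\beta|>3h)$. Finally, $|\hat\beta|\le|\bar Y|+2$ has a bounded fourth moment, so

$$\mathbb E\hat\beta^2\le9h^2+\big\{\mathbb E\hat\beta^4\ \mathbb P(|\hat\beta|>3h)\big\}^{1/2}=O(n^{-2\rho}).$$

This proves (ii). ∎
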